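# A Characterization of Parameter-Free Dynamic Regret under Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unconstrained linear bandits, one algorithm attains the optimal $\sqrt{P_T}$ dependence on the path-length for all comparators at once. In multi-armed bandits, an adaptive adversary makes this impossible. Jacobsen et al. (2026) asked what separates the two cases. We answer this for every game with $N$ actions, bounded losses and arbitrary feedback. To each candidate regret bound we attach a one-round quantity, its *adaptation coefficient*. The bound is achievable with high probability against adaptive adversaries only if its coefficient is $O(1)$, and in that case it is achievable up to a factor $O(\log NT)$. This determines the Pareto frontier of dynamic and strongly adaptive regret in every such game. For linear bandits on a closed convex domain we obtain a dichotomy: parameter-free $\sqrt{P_T}$ regret is possible if and only if the domain is a cone or a slab. We also compute the frontier of every feedback graph with self-loops.

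## 1 Introduction

In an adversarial online decision problem, a learner chooses an action in each of $T$ rounds and receives partial information about the losses. Its *dynamic regret* is its total loss minus that of a comparator sequence $u_1,\dots,u_T$. The difficulty of the comparison grows with the path-length $P_T$, the total distance travelled by the comparator. Since $P_T$ is known only in hindsight, one wants a single algorithm that is good for all of its values.

Whether such an algorithm exists depends on the problem. For linear bandits with action set $\mathbb R^d$, Jacobsen et al. (2026) obtain regret of order $\sqrt{(1+P_T)T}$ against all bounded comparators, even when the adversary is adaptive. For multi-armed bandits, any algorithm with $O(\sqrt T)$ static regret can be forced into linear regret by a comparator with $O(\sqrt T)$ switches (Marinov and Zimmert, 2021). Jacobsen et al. close their paper by asking which conditions permit adaptation to $P_T$, and whether the absence of constraints is essential.

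We answer a more general question: given a game and a regret bound, does any algorithm satisfy that bound for all comparators simultaneously? Up to one logarithmic factor, the answer is given by a formula involving a single round of the game.

**Notation.** We write $\mathcal P(X)$ for the finitely supported distributions on $X$, and $[T]=\{1,\dots,T\}$ with $T\ge2$. The squared Hellinger distance is $h^2(P,Q)=\frac12\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2=1-\sum_y\sqrt{P(y)Q(y)}$. It bounds total variation by $\mathrm{TV}\le\sqrt2\,h$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 1.1 Related Works

Unconstrained linear bandits were studied by van der Hoeven et al. (2020) and Luo et al. (2022). Rumi et al. (2026) adapted to an unknown number of switches against oblivious adversaries. Jacobsen et al. (2026) handled path-length and adaptive adversaries, through a reduction to the full-information method of Jacobsen and Cutkosky (2022).

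On the negative side, Daniely et al. (2015) ruled out strongly adaptive regret for multi-armed bandits. The closest result to ours is due to Marinov and Zimmert (2021). For $N$ arms and an adaptive adversary, they show that static regret $R$ is compatible with $S$-switch regret of order $\min\{T,R+NST/R\}$ and no better, up to logarithms. Qian and Wei (2026) extend the impossibility to deterministic losses. Against oblivious adversaries this trade-off disappears (Zhang, 2026).

The decision-estimation coefficient (Foster et al., 2021, 2023) describes static regret in general decision problems, and Foster et al. (2022) extended it to adversarial ones. Our coefficient is modelled on theirs. Our algorithm builds on their high-probability form of exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021). These works tune to one comparator class, and do not determine which guarantees can hold together.

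### 1.2 Contributions

**The achievable bounds in every game.** Theorem 2.1 characterizes the achievable regret bounds, as functions of interval length and path-length, within a factor $O(\log NT)$. The constants are absolute, and the learner need not observe its own losses.

**From tracking to model selection.** Any bound achievable against switching comparators is achievable for every finite class of experts with a prior. Description length takes the place of the number of switches (Theorem 3.1).

**Cones and slabs.** Theorem 5.1 identifies all closed convex domains on which linear bandits admit parameter-free $\sqrt{P_T}$ regret. On every other domain, static regret $R$ forces linear regret at path-length $O(R)$.

**Feedback graphs.** Theorem 6.1 gives the frontier of every graph with self-loops. It is governed by a weighted domination problem, and the independence number does not determine it.

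## 2 The adaptation coefficient

A *game* consists of a set $\mathcal A$ of $N\ge2$ actions, an arbitrary set $\mathcal Z$ of outcomes, a loss $L:\mathcal A\times\mathcal Z\to[0,1]$, and a signal law $\Phi(a,z)\in\mathcal P(\mathcal Y)$ for each pair $(a,z)$. We extend $L$ linearly to distributions.

In round $t$, the learner chooses $p_t\in\mathcal P(\mathcal A)$ from its past actions and signals, which generate the $\sigma$-field $\mathcal F_{t-1}$. The adversary sees the same history and chooses $z_t$, possibly at random from a finitely supported law. The learner then draws $a_t\sim p_t$ and observes $y_t\sim\Phi(a_t,z_t)$.

For an interval $J\subseteq[T]$ and comparators $u_t\in\mathcal P(\mathcal A)$, let
$$R_J(u)=\sum_{t\in J}\big(L(p_t,z_t)-L(u_t,z_t)\big),\qquad P_J(u)=\sum_{t,t+1\in J}\mathrm{TV}(u_t,u_{t+1}).$$
We write $R_T$ for $R_{[T]}$. For a sequence of pure actions, $P_J$ counts the switches.

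A *target* is a function $\psi:[1,\infty)^2\to[1,\infty)$ that is nondecreasing in each argument and satisfies $\psi(\alpha n,\alpha s)\le\alpha\psi(n,s)$ for $\alpha\ge1$. Thus
$$\psi(n',s')\le\psi(n,s)\max\{1,\;n'/n,\;s'/s\}.\tag{1}$$
A target is *achievable* if some learner ensures, against every adversary and with probability at least $1-T^{-2}$, that
$$R_J(u)\le\psi\big(|J|,\,1+P_J(u)\big)\quad\text{for all }J\text{ and }u.\tag{2}$$
For example, $\psi=\sqrt{Ts}$ describes parameter-free dynamic regret, and $\psi=\sqrt{ns}$ describes strongly adaptive regret.

For $\nu\in\mathcal P(\mathcal Z)$, let $\nu^a$ be the law of the signal of action $a$ when $z\sim\nu$. Define
$$\Delta_a(\nu)=L(a,\nu)-\min_bL(b,\nu),\qquad h_a^2(\nu,\rho)=h^2(\nu^a,\rho^a).$$
A *prior* is an element $\mu$ of $\mathcal P(\mathcal P(\mathcal Z))$. We write $\bar\mu$ for its mean and set
$$\Delta_a(\mu)=\mathbb E_{\nu\sim\mu}\,\Delta_a(\nu),\qquad I_a(\mu)=\mathbb E_{\nu\sim\mu}\,h_a^2(\nu,\bar\mu).$$
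A subscript $p$ denotes the average over $a\sim p$. The **adaptation coefficient** of $\psi$ is
$$\mathfrak A_T(\psi)=\sup_{\rho\in\mathcal P(\mathcal Z)}\ \min_{p\in\mathcal P(\mathcal A)}\ \sup_\mu\ \frac{n\,\Delta_p(\mu)}{\psi\big(n,\,1+nI_p(\mu)\big)},\qquad n=\min\Big\{T,\frac1{h_p^2(\bar\mu,\rho)}\Big\}.\tag{3}$$
The minimum exists because (1) makes each ratio continuous in $p$.

**Theorem 2.1.** *For every game, horizon $T$ and target $\psi$:*

1. *If $\psi$ is achievable, then $\mathfrak A_T(\psi)\le C$. When $\psi(n,s)=\phi(s)\ge\sqrt{T\log T}$, this holds even if (2) is required only for $J=[T]$.*
2. *If $\mathfrak A_T(\psi)\le1$, then $C\log(NT)\,\psi$ is achievable.*

To read (3), suppose the learner plays $p$ as long as the outcomes look like independent draws from $\rho$. The adversary replaces $\rho$ by a succession of hidden regimes drawn from $\mu$. The change of mean goes unnoticed for about $n$ rounds, during which the regret is $n\Delta_p(\mu)$. To remain hidden, the regime must change about $nI_p(\mu)$ times. Theorem 2.1 says that this attack is always available and that it is the only obstruction.

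The following sufficient condition is convenient in applications.

**Proposition 2.2.** *Let $F:[0,\infty)\to[0,\infty)$ be nondecreasing, with $F(\alpha y)\le\alpha F(y)$ for $\alpha\ge1$. Suppose that for each $\rho$ some $p$ satisfies $\Delta_p(\nu)\le F(h_p^2(\nu,\rho))$ for all $\nu$. Then $\psi(n,s)=1+3nF(s/n)$ is a target with $\mathfrak A_T(\psi)\le1$.*

The hypothesis asks for one distribution that solves the decision-estimation problem at all scales. This is the natural first guess for a characterization of dynamic regret. The next result shows that it is not necessary, since Proposition 2.2 always yields a strongly adaptive bound.

**Proposition 2.3.** *For each $T\ge16$ there is a game with two actions and two outcomes such that $\mathfrak A_T(\sqrt{Ts})\le9$ and $\mathfrak A_T(\sqrt{ns})\ge T^{1/12}/4$.*

Both propositions are proved in Appendix C.

## 3 An algorithm for every achievable target

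We prove a stronger form of Theorem 2.1(2). Let $\mathcal K$ be a finite set of experts with a positive prior $\pi$. Expert $k$ announces $u_t^k\in\mathcal P(\mathcal A)$ at the start of round $t$. The *complexity* of a sequence of experts is the sum, over its maximal constant pieces, of $1+\log_T(1/\pi_k)$, where $k$ is the expert used on the piece.

Let $\bar T$ be the smallest power of two with $\bar T\ge2T$, and let $\Theta=\{1,2,4,\dots,\bar T\}^2$. For $\theta=(m,x)\in\Theta$, set $\beta_\theta=1/x$ if $x<\bar T$, and $\beta_\theta=0$ otherwise. The algorithm keeps a distribution $q$ on $\mathcal E=\Theta\cup(\Theta\times\mathcal K)$, with initial value
$$\omega(\theta)=\frac1{2|\Theta|},\qquad\omega(\theta,k)=\frac{\pi_k}{2|\Theta|}.$$
A *bet* for $q$ is a function $g:\mathcal E\times\mathcal A\times\mathcal Y\to[\frac12,\infty)$ with $\sum_iq(i)g(i,a,y)=1$ for all $a,y$. Its *evidence* for $i\in\mathcal E$ is
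$$e_i(p,g,z)=1-\mathbb E_{a\sim p,\;y\sim\Phi(a,z)}\big[1/g(i,a,y)\big].$$

> **Algorithm 1.** Set $q_1=\omega$. For $t=1,\dots,T$:
>
> 1. Find $p_t$ and a bet $g_t$ for $q_t$ such that, for all $\theta=(m,x)\in\Theta$, $k\in\mathcal K$ and $z\in\mathcal Z$,
> $$L(p_t,z)-L(u_t^k,z)\le\psi(\theta)\Big(\frac5m+e_\theta(p_t,g_t,z)+2\beta_\theta\,e_{(\theta,k)}(p_t,g_t,z)\Big).\tag{4}$$
> 2. Play $a_t\sim p_t$ and observe $y_t$.
> 3. Set $q_{t+1}(i)=\big(1-\frac1{2T}\big)q_t(i)\,g_t(i,a_t,y_t)+\frac1{2T}\,\omega(i)$.

Step 3 is the fixed-share update of Herbster and Warmuth (1998). When $\mathcal Z$ and $\mathcal Y$ are finite, step 1 can be written as a convex feasibility problem of polynomial size.

The two kinds of evidence have different prices. Evidence that the mean environment has changed costs the whole budget $\psi(\theta)$, and is paid for once. Evidence about the identity of the comparator costs about $\psi(\theta)/x$, and is paid for at every switch.

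**Theorem 3.1.** *If $\mathfrak A_T(\psi)\le1$, then step 1 is always feasible. For any $\delta\in(0,1)$, with probability at least $1-\delta$, the regret of Algorithm 1 on every interval $J$ against every sequence of experts is at most $C\log(T/\delta)\,\psi(|J|,s)$, where $s$ is the complexity of the sequence on $J$.*

The proof is in Appendix A. Combined with Theorem 2.1(1), it shows that a game which permits adaptation to the number of switches also permits model selection at the same rate, up to a factor $O(\log T)$.

## 4 Lower bounds from hidden regimes

The lower bounds rest on an adversary whose feedback has *exactly* the law of a stationary environment. Marinov and Zimmert (2021) also change the regime once the learner has explored enough. The idea of using private information without altering the law of the public observations is familiar from the insider trading model of Kyle (1985).

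**Lemma 4.1.** *Let the prior $\mu$ give weight $w_i>0$ to $\nu_i$, for $i=1,\dots,r$. There is an adversary with hidden states $X_t\in\{0,\dots,r\}$ such that, against every learner:*

- *(a) Given $\mathcal F_{t-1}$ and $a_t$, the outcome $z_t$ has law $\bar\mu$.*
- *(b) For $i\ge1$, we have $\mathbb P(X_t=i\mid\mathcal F_{t-1})\ge w_i/4$. Given $\mathcal F_{t-1}$ and $X_1,\dots,X_t$ with $X_t=i$, the outcome has law $\nu_i$.*
- *(c) For every bounded $(\mathcal F_t)$-stopping time $\tau$,*
$$\mathbb E\sum_{t\le\tau}\mathbf 1\{X_{t+1}\ne X_t\}\le9\,\mathbb E\sum_{t\le\tau}I_{a_t}(\mu).$$

To prove Theorem 2.1(1), we take $p$ to be the learner's average play under $\rho$. We cut the horizon into windows on which the likelihood ratio between $\bar\mu$ and $\rho$ stays bounded. We then run Lemma 4.1 inside one window, and sum over the choice of window.

When $\bar\mu=\rho$, no windows are needed and the lower bound holds in expectation.

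**Proposition 4.2.** *Let $\rho=(\nu_++\nu_-)/2$, let $a$ be optimal for $\rho$, and suppose that $L(a,\nu_+)-L(b,\nu_+)\ge\varepsilon>0$. Suppose that a learner satisfies $\mathbb E\sum_{t\le T}h^2_{a_t}(\nu_+,\nu_-)\le H$, with $H>0$, when the outcomes are i.i.d. from $\rho$. Then there is an adversary such that, for every integer $S\ge2$, some random sequence $u$ in $\{a,b\}$ with at most $S$ switches has*
$$\mathbb E\,R_T(u)\ge c\,\varepsilon T\min\{1,S/H\}.$$
*Each $u_t$ is determined before round $t$ is played.*

The proofs are in Appendix B. Those of Lemma 4.1 and Proposition 4.2 do not use finiteness of the action or signal sets. They apply, with densities in place of point masses, to the linear bandits of the next section.

## 5 Linear bandits on convex domains

Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex. By projecting the losses, we may assume that $\mathcal W$ spans $\mathbb R^d$. The learner plays an integrable action $w_t\in\mathcal W$, an adaptive adversary chooses $\ell_t$ with $\|\ell_t\|\le1$, and the learner observes $\langle\ell_t,w_t\rangle$. In this section, for comparators $u_t\in\mathcal W$,
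$$R_T(u)=\sum_{t}\langle\ell_t,w_t-u_t\rangle,\qquad P_T=\sum_{t<T}\|u_{t+1}-u_t\|,\qquad M=\max_t\|u_t\|.$$
For $\epsilon>0$, the parameter-free benchmark is
$$\mathcal B(u)=\epsilon+\sqrt{(M^2+MP_T)T}\;\log\big(T(e+M/\epsilon)\big).$$

We call $\mathcal W$ a *cone* if $\alpha\mathcal W\subseteq\mathcal W$ for all $\alpha\ge0$. We call it a *slab* if $\mathcal W=\{w:\langle v,w\rangle\in Q\}$ for a unit vector $v$ and a closed interval $Q$, which may be unbounded or a single point.

**Theorem 5.1.** *There are constants $c_{\mathcal W},C_{\mathcal W}>0$, depending only on $\mathcal W$, such that:*

1. *If $\mathcal W$ is a cone or a slab, then for all $T$ and $\epsilon$ some algorithm guarantees $\mathbb E\,R_T(u)\le C_{\mathcal W}\,\mathbb E\,\mathcal B(u)$. This holds for every adversary and every comparator sequence, even one chosen in hindsight.*
2. *Otherwise, there are points $x,x'\in\mathcal W$ and a loss distribution $\rho$ with the following property. Suppose a learner has expected regret at most $R>0$ against $x$ on $T$ i.i.d. losses from $\rho$. Then for every integer $S\ge2$, some adversary and some random sequence $u$ in $\{x,x'\}$ with at most $S$ switches force*
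$$\mathbb E\,R_T(u)\ge c_{\mathcal W}\,T\min\{1,S/R\}.$$

The proof is in Appendix D. In the second case no bound of order $T^\beta(1+P_T)^{1-\beta}$ with $0<\beta<1$ can hold, since it would be sublinear at $P_T\asymp T^\beta$.

Thus constraints can be harmless, and unboundedness is not enough. The nonnegative orthant and $[-1,1]\times\mathbb R^{d-1}$ allow adaptation. For $d\ge2$, a translated orthant and $[-1,1]^2\times\mathbb R^{d-2}$ do not. Our proof of part 1 follows the reduction to full information of Jacobsen et al. (2026), with different sampling schemes. Their mechanism therefore works on every closed convex domain where adaptation is possible at all.

**Remark 5.2.** For bounded $\mathcal W$, part 2 is tight in $S$, $R$ and $T$ up to a logarithm. For any $R\ge\sqrt T$, Theorem 2.1 gives regret $C_{\mathcal W}(R+ST/R)\log T$ for all $S$ simultaneously (Appendix D.3).

## 6 Feedback graphs

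In a graph game (Mannor and Shamir, 2011), the outcome is $z\in[0,1]^N$. Action $a$ incurs loss $z_a$ and reveals $z_k$ for all $k$ in a fixed set $O(a)$ containing $a$.

Fix $b\in U\subseteq[N]$ and $\varepsilon\in(0,1]$. Give $b$ the price $0$, the other actions of $U$ the price $\varepsilon$, and all remaining actions the price $1$. A *cover* of $U$ is a vector $x\ge0$ with $\sum_{a:\,k\in O(a)}x(a)\ge1$ for every $k\in U$. Define
$$D(\varepsilon)=\max_{b\in U\subseteq[N]}\ \min_{x\text{ covers }U}\ \sum_a\mathrm{price}(a)\,x(a),\qquad\Gamma(y)=\sup\{\varepsilon\in(0,1]:\varepsilon^2\le yD(\varepsilon)\},$$
with $\sup\emptyset=0$. So $D(\varepsilon)$ is the worst-case cost of watching all actions within $\varepsilon$ of the best one.

**Theorem 6.1.** *Let $1\le R\le T$. One algorithm guarantees, with probability at least $1-T^{-2}$ and for all $u$,*
$$R_T(u)\le C\log(T)\log(NT)\Big(R+\sqrt{sT}+T\,\Gamma(s/R)\Big),\qquad s=1+P_{[T]}(u).$$
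*Conversely, suppose a learner has expected regret at most $R$ against every fixed action in every i.i.d. environment. Then for every integer $2\le S\le T$, it can be forced to have expected regret at least $c\big(\sqrt{ST}+T\,\Gamma(S/R)\big)$ against a sequence with at most $S$ switches.*

The proof is in Appendix E. For bandit feedback, $D(\varepsilon)=(N-1)\varepsilon$, which recovers the frontier of Marinov and Zimmert (2021). For an undirected star with $N\ge3$, we have $D(\varepsilon)=\min\{1,(N-2)\varepsilon\}$, so $\Gamma(y)=\min\{1,(N-2)y,\sqrt y\}$.

Both graphs have independence number of order $N$, and hence the same minimax static regret up to logarithms (Alon et al., 2015). Yet the regret becomes linear at $S\asymp R/N$ for bandit feedback, and only at $S\asymp R$ for the star.

## 7 Future Directions

Some dependence on $N$ in Theorem 2.1 is unavoidable for this coefficient. With full information it is $O(1)$ for the target $\sqrt{ns}$, while the minimax regret can be of order $\sqrt{T\log N}$. A characterization free of this gap would be the natural route to infinite action sets.

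Theorem 2.1 measures movement in total variation, and its lower bound concerns high-probability guarantees. We have not characterized path-length in a general metric, or expected regret beyond the applications above. It would also be interesting to find the best constant $C_{\mathcal W}$ for each cone.

## References

- Alon, N., Cesa-Bianchi, N., Dekel, O., and Koren, T. Online learning with feedback graphs: beyond bandits. COLT, 2015.
- Cutkosky, A. and Orabona, F. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- Daniely, A., Gonen, A., and Shalev-Shwartz, S. Strongly adaptive online learning. ICML, 2015.
- Evans, L. C. and Gariepy, R. F. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
- Foster, D. J., Gentile, C., Mohri, M., and Zimmert, J. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
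- Foster, D. J., Rakhlin, A., Sekhari, A., and Sridharan, K. On the complexity of adversarial decision making. NeurIPS, 2022.
- Foster, D. J., Golowich, N., and Han, Y. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.
- Herbster, M. and Warmuth, M. K. Tracking the best expert. *Machine Learning*, 32, 1998.
- Jacobsen, A. and Cutkosky, A. Parameter-free mirror descent. COLT, 2022.
- Jacobsen, A., Baudry, D., Ito, S., and Cesa-Bianchi, N. A perturbation approach to unconstrained linear bandits. arXiv:2603.28201, 2026.
- Kyle, A. S. Continuous auctions and insider trading. *Econometrica*, 53, 1985.
- Lattimore, T. and György, A. Mirror descent and the information ratio. COLT, 2021.
- Lattimore, T. and Szepesvári, C. Exploration by optimisation in partial monitoring. COLT, 2020.
- Luo, H., Zhang, M., Zhao, P., and Zhou, Z.-H. Corralling a larger band of bandits: a case study on switching regret for linear bandits. COLT, 2022.
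- Mannor, S. and Shamir, O. From bandits to experts: on the value of side-observations. NeurIPS, 2011.
- Marinov, T. V. and Zimmert, J. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- Qian, J. and Wei, C.-Y. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
- Rumi, A., Jacobsen, A., Cesa-Bianchi, N., and Vitale, F. Parameter-free dynamic regret for unconstrained linear bandits. arXiv:2603.25916, 2026.
- Shamir, O. On the complexity of bandit linear optimization. COLT, 2015.
- van der Hoeven, D., Cutkosky, A., and Luo, H. Comparator-adaptive convex bandits. NeurIPS, 2020.
- Zhang, M. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## A Proofs of Theorem 3.1 and Theorem 2.1(2)

### A.1 Feasibility

Assume $\mathfrak A_T(\psi)\le1$. Given $\rho$, let $p$ attain the minimum in (3). We claim that for every prior $\mu$ and every $\theta=(m,x)\in\Theta$,
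$$\Delta_p(\mu)\le\psi(\theta)\Big(\frac5m+h_p^2(\bar\mu,\rho)+\beta_\theta I_p(\mu)\Big).\tag{5}$$
Indeed, (1) gives $\psi(n,1+nI_p)\le\psi(\theta)(1+n/m+n\beta_\theta I_p)$. For $x=\bar T$ this uses $1+nI_p\le2T\le x$. Divide by $n$ and use $1/n\le h_p^2+1/T\le h_p^2+4/m$ to get (5).

We also need that, for every $\rho'\in\mathcal P(\mathcal Z)$,
$$I_p(\mu)\le2\,\mathbb E_{\nu\sim\mu}\,h_p^2(\nu,\rho').\tag{6}$$
To see this, fix $a,y$ and let $X=\sqrt{\nu^a(y)}$. For any constant $\alpha$,
$$\mathbb E\big(X-\sqrt{\mathbb EX^2}\big)^2=2\,\mathbb EX^2-2\sqrt{\mathbb EX^2}\,\mathbb EX\le2\operatorname{Var}X\le2\,\mathbb E(X-\alpha)^2.$$
Take $\alpha=\sqrt{\rho'^a(y)}$, sum over $y$, and average over $a$.

Now fix a round and drop the index $t$. All coordinates of $q$ are positive. Use the variables $p$ and $v(i,a,y)=p(a)g(i,a,y)$. The constraints $v\ge p(a)/2$ and $\sum_iq(i)v(i,a,y)=p(a)$ define a convex set that is compact in the product topology. Any point of this set gives a bet, by setting $g=v/p(a)$, or $g=1$ when $p(a)=0$.

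On this set, $p(a)^2/v(i,a,y)$ is convex and continuous if given the value $0$ at $p(a)=0$. Hence the left side of (4) minus its right side is convex and continuous. If (4) were infeasible, then by compactness finitely many of its constraints would be infeasible. By the minimax theorem, some average of them would be infeasible. It therefore suffices to satisfy (4) on average over an arbitrary $\xi\in\mathcal P(\Theta\times\mathcal K\times\mathcal Z)$.

Under $\xi$, let $\nu_\theta$ be the law of $z$ given $\theta$, and let $\nu_{\theta k}$ be its law given $(\theta,k)$. Choose them arbitrarily when the conditioning event is null. Let $\mu_\theta$ be the law of $\nu_{\theta k}$ given $\theta$, so that $\bar\mu_\theta=\nu_\theta$. Put
$$\rho=\frac{\sum_\theta q(\theta)\nu_\theta}{\sum_\theta q(\theta)},\qquad\rho_\theta=\frac{\sum_kq(\theta,k)\nu_{\theta k}}{\sum_kq(\theta,k)}.$$
Take the $p$ that satisfies (5) for this $\rho$, and define
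$$g(\theta,a,y)=\frac12\Big(1+\frac{\nu_\theta^a(y)}{\rho^a(y)}\Big),\qquad g((\theta,k),a,y)=\frac12\Big(1+\frac{\nu_{\theta k}^a(y)}{\rho_\theta^a(y)}\Big),$$
with $0/0=1$. This is a bet, because it preserves the $q$-mass of $\Theta$ and of each set $\{\theta\}\times\mathcal K$.

The harmonic mean is at most the geometric mean, so
$$\mathbb E_{z\sim\nu_\theta}e_\theta(p,g,z)=1-\mathbb E_{a\sim p}\sum_{y:\,\rho^a(y)>0}\frac{2\nu_\theta^a(y)\rho^a(y)}{\nu_\theta^a(y)+\rho^a(y)}\ge h_p^2(\nu_\theta,\rho).$$
In the same way, $\mathbb E_{z\sim\nu_{\theta k}}e_{(\theta,k)}(p,g,z)\ge h_p^2(\nu_{\theta k},\rho_\theta)$.

Condition on $\theta$. By (6), the right side of (4) has mean at least the right side of (5) for $\mu_\theta$. The left side of (4) has mean at most $\Delta_p(\mu_\theta)$. So (4) holds on average, which proves feasibility.

### A.2 Regret

Write $e_{t,i}=e_i(p_t,g_t,z_t)$ and $g_{t,i}=g_t(i,a_t,y_t)$. The update ensures $\omega(i)/(2T)\le q_t(i)\le1$. Since $(1-\frac1{2T})^T\ge\frac12$, every interval $J$ satisfies
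$$\prod_{t\in J}g_{t,i}\le\frac{4T}{\omega(i)}.$$

Given the past, the recommendations and $z_t$, the variable $\exp(e_{t,i})/g_{t,i}$ has mean $\exp(e_{t,i})(1-e_{t,i})\le1$. Its product over $J$ therefore has mean at most one. Apply Markov's inequality at level $T^2/(\delta\omega(i))$ and take a union bound. With probability at least $1-\delta$,
$$\sum_{t\in J}e_{t,i}\le\log\frac{4T^3}{\delta\,\omega(i)^2}\qquad\text{for all }J\text{ and }i.$$
Let $\Lambda=\log(16T^3|\Theta|^2/\delta)\le C\log(T/\delta)$. The right side equals $\Lambda$ for $i=\theta$. For $i=(\theta,k)$ it equals $\Lambda+2\log(1/\pi_k)\le\Lambda(1+\log_T(1/\pi_k))$.

Take a sequence of experts $(k_t)_{t\in J}$ of complexity $s$. Let $m$ be the smallest power of two with $m\ge|J|$. Let $x$ be the smallest power of two with $x\ge\min\{s,\bar T\}$. Then $\theta=(m,x)$ satisfies $\psi(\theta)\le2\psi(|J|,s)$ and $\beta_\theta s\le1$. Sum (4) over $J$ with $k=k_t$ and $z=z_t$, bounding the last term separately on each constant piece. The regret is at most
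$$\psi(\theta)(5+\Lambda+2\beta_\theta\Lambda s)\le(10+6\Lambda)\,\psi(|J|,s).$$
This proves Theorem 3.1.

For Theorem 2.1(2), take $\delta=T^{-2}$ and let the experts be the actions, with the uniform prior. A sequence with $S$ switches has complexity $(1+S)(1+\log_TN)$. By (1), the regret against it is at most $C\log(NT)\psi(|J|,1+S)$.

Given mixed comparators $u$, chain maximal couplings of $u_t$ and $u_{t+1}$. This gives a random action sequence with marginals $u_t$ and $\mathbb ES=P_J(u)$. Regret is linear in the comparator, and (1) gives $\mathbb E\,\psi(|J|,1+S)\le2\psi(|J|,1+P_J(u))$. ∎

## B Proofs of the lower bounds

### B.1 Proof of Lemma 4.1

The adversary maintains $\mathcal F_{t-1}$-measurable numbers $x_t(i)\in[\frac14,1]$ such that
$$\mathbb P(X_t=i\mid\mathcal F_{t-1})=w_i\,x_t(i)\qquad(i\ge1).\tag{7}$$
It starts with $x_1(i)=\frac12$ and draws $X_1$ accordingly. In state $i\ge1$ it draws $z_t\sim\nu_i$. In state $0$ it draws $z_t$ from the normalization of the measure $\sum_iw_i(1-x_t(i))\nu_i$, whose total mass is $\mathbb P(X_t=0\mid\mathcal F_{t-1})$.

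Given $\mathcal F_{t-1}$, the outcome thus has law $\bar\mu$, and $a_t$ is independent of $(X_t,z_t)$. This gives (a) and (b).

By Bayes' rule, $\mathbb P(X_t=i\mid\mathcal F_t)=w_i\,x'_t(i)$, where
$$x'_t(i)=x_t(i)\,\frac{\nu_i^{a_t}(y_t)}{\bar\mu^{a_t}(y_t)}.$$
Set $x_{t+1}(i)=x'_t(i)$ if this lies in $[\frac14,1]$, and $x_{t+1}(i)=\frac12$ otherwise. The weights $w_ix_{t+1}(i)$ sum to at most one, so they define a law on $\{0,\dots,r\}$. The adversary moves from $X_t$ to $X_{t+1}$ by a maximal coupling of the posterior with this law. This restores (7), and
$$\mathbb P(X_{t+1}\ne X_t\mid\mathcal F_t)\le\sum_{i\ge1}w_i\,|x_{t+1}(i)-x'_t(i)|.\tag{8}$$

Let $f(x)=(\sqrt x-\sqrt{1/2})^2$. For $x\notin[\frac14,1]$,
$$\frac{|x-\frac12|}{f(x)}=\frac{\sqrt{2x}+1}{|\sqrt{2x}-1|}\le3+2\sqrt2<6.$$
Hence $|x_{t+1}(i)-x'_t(i)|\le6\big(f(x'_t(i))-f(x_{t+1}(i))\big)$ in all cases.

Given $\mathcal F_{t-1}$ and $a_t$, the likelihood ratio in $x_t'(i)$ has mean $1$ by (a), and its square root has mean $1-h^2_{a_t}(\nu_i,\bar\mu)$. Therefore
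$$\mathbb E[f(x'_t(i))\mid\mathcal F_{t-1},a_t]=f(x_t(i))+\sqrt{2x_t(i)}\;h^2_{a_t}(\nu_i,\bar\mu).$$
The event $\{t\le\tau\}$ belongs to $\mathcal F_{t-1}$. Summing over $t\le\tau$ and telescoping, with $f(x_1(i))=0$ and $f\ge0$, gives
$$\mathbb E\sum_{t\le\tau}|x_{t+1}(i)-x'_t(i)|\le6\sqrt2\;\mathbb E\sum_{t\le\tau}h^2_{a_t}(\nu_i,\bar\mu).$$
Combining this with (8) proves (c). ∎

### B.2 Proof of Theorem 2.1(1)

Fix a learner that achieves $\psi$, and fix $\rho$. Let $\mathbb P_0$ be the law of the interaction with i.i.d. outcomes from $\rho$, and set $p=\frac1T\mathbb E_0\sum_tp_t$. Take any prior $\mu=\sum_iw_i\delta_{\nu_i}$. Let $n$ be as in (3), and put $s=1+nI_p(\mu)$ and $B=\psi(n,s)$. We must show that $n\Delta_p(\mu)\le CB$.

**Windows.** Let $\lambda_t=\bar\mu^{a_t}(y_t)/\rho^{a_t}(y_t)$, with value $\infty$ if the denominator is zero. Cut $[T]$ into consecutive windows $J_1,\dots,J_K$. A window ends with the first round at which one of the following happens:

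- the product of its $\lambda_t$ leaves $[\frac14,4]$;
- its length reaches $\lceil n\rceil$;
- the game ends.

Put $J_k=\emptyset$ for $k>K$. The event $\{t\in J_k\}$ belongs to $\mathcal F_{t-1}$.

Under $\mathbb P_0$, given $\mathcal F_{t-1}$ and $a_t$, the variable $\lambda_t$ has mean at most $1$ and $\sqrt{\lambda_t}$ has mean $1-h^2_{a_t}(\bar\mu,\rho)$. So if the running product is $x\le4$, the quantity $(\sqrt x-1)^2$ grows in one round by at most $4h^2_{a_t}(\bar\mu,\rho)$ in expectation. It starts each window at $0$, and exceeds $\frac14$ after an ending of the first kind. Hence
$$\mathbb E_0K\le16\,Th_p^2(\bar\mu,\rho)+\frac Tn+1\le\frac{18T}n.\tag{9}$$

**Change of measure.** For $k\in[T]$, adversary $k$ runs Lemma 4.1 during $J_k$ and draws from $\rho$ in all other rounds. Call the resulting law $\mathbb P_k$. It agrees with $\mathbb P_0$ before $J_k$ begins, so $\sum_k\mathbb P_k(J_k\ne\emptyset)=\mathbb E_0K$.

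Consider a history of $t-1$ actions and signals for which $t\in J_k$. By Lemma 4.1(a), the ratio of its probabilities under $\mathbb P_k$ and $\mathbb P_0$ is the running product of the window, which lies in $[\frac14,4]$. Thus every $f:\mathcal A\to[0,\infty)$, extended linearly, satisfies
$$\frac T4f(p)\le\sum_k\mathbb E_k\sum_{t\in J_k}f(p_t)\le4Tf(p).\tag{10}$$

**The comparator.** Let $b_0$ be optimal for $\bar\mu$, and let $b_i$ be optimal for $\nu_i$. On $J_k$, set $u_t=b_{X_t}$. By Lemma 4.1(a) and (b), the regret in a round $t\in J_k$ has conditional mean, given $\mathcal F_{t-1}$, at least
$$\Delta_{p_t}(\bar\mu)+\frac14\sum_iw_i\Delta_{b_0}(\nu_i)\ge\frac14\Delta_{p_t}(\mu).$$
Here we used the identity $\Delta_{p_t}(\mu)=\Delta_{p_t}(\bar\mu)+\Delta_{b_0}(\mu)$. With (10) and Lemma 4.1(c), this gives
$$\sum_k\mathbb E_kR_{J_k}(u)\ge\frac T{16}\Delta_p(\mu),\qquad\sum_k\mathbb E_kP_{J_k}(u)\le36\,TI_p(\mu)\le\frac{36Ts}n.\tag{11}$$

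**Conclusion.** We have $|J_k|\le2n$. If (2) holds and $J_k\ne\emptyset$, then (1) gives $R_{J_k}(u)\le B(2+P_{J_k}(u)/s)$. Each adversary makes (2) fail with probability at most $T^{-2}$, and the regret never exceeds $T$. By (9) and (11),
$$\frac T{16}\Delta_p(\mu)\le B\Big(\frac{36T}n+\frac{36T}n\Big)+1\le\frac{73BT}n.$$
Hence $\mathfrak A_T(\psi)\le1168$.

**The whole-horizon case.** Suppose that $\psi=\phi(s)\ge\sqrt{T\log T}$ and that (2) is known only for $J=[T]$. Extend $u$ outside $J_k$ by an action optimal for $\rho$, which adds at most two switches. The regrets of the rounds outside $J_k$ lie in $[-1,1]$ and have nonnegative conditional means. By the Azuma–Hoeffding inequality, their sum is at least $-2\sqrt{T\log T}$ with probability at least $1-T^{-2}$. So with $\mathbb P_k$-probability at least $1-2T^{-2}$,
$$R_{J_k}(u)\le\phi(3+P_{J_k}(u))+2\sqrt{T\log T}\le5\,\phi(1+P_{J_k}(u)).$$
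The preceding paragraph now applies with a larger constant. ∎

### B.3 Proof of Proposition 4.2

Run Lemma 4.1 for all $T$ rounds, with $\mu$ uniform on $\{\nu_+,\nu_-\}$. By (a), the actions have the same law as under i.i.d. outcomes from $\rho$, and the expected regret against $a$ is nonnegative. Convexity of $h^2$ gives $I_{a_t}(\mu)\le\frac12h^2_{a_t}(\nu_+,\nu_-)$. By (c), the number $Z$ of state changes satisfies $\mathbb EZ\le9H/2$.

Call a maximal interval on which $X_t=+$ a *run*. There are at most $Z+1$ runs, and by (b) their expected total length is at least $T/8$. Let $k=\lfloor S/2\rfloor$ and $m=\lceil72H/k\rceil$. By Markov's inequality, $\mathbb P(Z\ge mk)\le1/16$. So the first $mk$ runs have expected total length at least $T/16$.

Split the indices $1,\dots,mk$ into $m$ groups of size $k$. The runs of some fixed group have expected total length at least $T/(16m)$. Let $u_t=b$ on these runs and $u_t=a$ elsewhere. This sequence has at most $S$ switches, and $u_t$ is a function of $X_1,\dots,X_t$. By (b), its expected advantage over $a$ is at least
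$$\frac{\varepsilon T}{16m}\ge c\,\varepsilon T\min\{1,S/H\}.\qquad∎$$

## C Proofs of Propositions 2.2 and 2.3

For given $\rho,p,\mu$, write $s=1+nI_p(\mu)$ and $Y=h_p^2(\nu,\rho)$ with $\nu\sim\mu$. The triangle inequality and $h_p^2(\bar\mu,\rho)\le1/n$ give
$$\mathbb EY\le2s/n.\tag{12}$$

**Proposition 2.2.** The function $\psi$ is a target because $F$ is nondecreasing and $F(y)/y$ is nonincreasing. Moreover, $F(Y)\le F(s/n)(1+nY/s)$. By (12), $\Delta_p(\mu)\le3F(s/n)$. ∎

**Proposition 2.3.** Let $\gamma=T^{-1/4}\le\frac12$ and $z\in\{0,1\}$. Action $0$ has loss $1-\gamma$ and reveals nothing. Action $1$ has loss $1-z$ and reveals $z$. Identifying each law with its mean, we have $\Delta_0(\nu)=(\nu-\gamma)_+$ and $\Delta_1(\nu)=(\gamma-\nu)_+$.

*Upper bound.* If $\rho\ge\gamma$, play action $1$. Then $\Delta_1(\nu)\le|\nu-\rho|\le\sqrt{2Y}$, so $n\Delta_1(\mu)\le2\sqrt{ns}$.

If $\rho<\gamma$, take $p(1)=\gamma$. Then $\Delta_p(\nu)\le\gamma^2+(\nu-\gamma)_+$, and every $\nu$ satisfies
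$$\sqrt\nu\le\sqrt\gamma+\sqrt{2h_p^2(\nu,\rho)/\gamma}.\tag{13}$$
When $s\le\sqrt T$, square (13) and use (12) to get
$$n\Delta_p(\mu)\le\sqrt T+4\sqrt{ns}+4s/\gamma\le9\sqrt{Ts}.$$
When $s>\sqrt T$, apply (13) to $\bar\mu$. This gives $\mathbb E(\nu-\gamma)_+\le\bar\mu\le2\gamma+4/(\gamma n)$, so $n\Delta_p(\mu)\le7T^{3/4}\le7\sqrt{Ts}$.

*Lower bound.* For the target $\sqrt{ns}$, take $\rho=0$ and let $x=p(1)$. If $x\ge T^{-1/6}/2$, the prior concentrated at $\nu=0$ gives the ratio $xT^{1/4}\ge T^{1/12}/2$. Otherwise, the prior concentrated at $\nu=1$ has $n\ge T^{1/6}$ and $\Delta_p\ge\frac14$, and gives a ratio of at least $T^{1/12}/4$. ∎

## D Proof of Theorem 5.1

### D.1 Cones and slabs

We use the following result of Jacobsen and Cutkosky (2022, Theorem 4), in the form given by Jacobsen et al. (2026, Appendix E.2) and simplified using $M+P_T\le2MT$. *For all $G,T,\epsilon$ there is a deterministic full-information algorithm on $\mathbb R^d$ whose dynamic regret on $G$-Lipschitz convex losses is at most $CG\,\mathcal B(u)$ for every sequence $u$.* Its iterates are bounded for fixed $T$.

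The same bound holds for linear losses $g_t$ on $\mathcal W$, by the constraint reduction of Cutkosky and Orabona (2018). Run the algorithm on $f_t(x)=\langle g_t,x\rangle+\|g_t\|\operatorname{dist}(x,\mathcal W)$ and output the projection $\bar w_t$ of its iterate $x_t$ onto $\mathcal W$. Then $f_t$ is $2G$-Lipschitz, and $\langle g_t,\bar w_t-u_t\rangle\le f_t(x_t)-f_t(u_t)$ for $u_t\in\mathcal W$.

Let $\eta=\epsilon/T$. We feed this algorithm estimates $\tilde\ell_t$ built as follows.

*Cone.* Fix a basis $b_1,\dots,b_d\in\mathcal W$ of unit vectors, with dual basis $(b_i^*)$. With probability $\frac12$, play $2\bar w_t$ and set $\tilde\ell_t=0$. Otherwise, draw $i$ uniformly, play $\eta b_i$, and set $\tilde\ell_t=2d\langle\ell_t,b_i\rangle b_i^*$.

*Slab.* Write $\bar w_t=\alpha v+w^\perp$ with $w^\perp\perp v$. Since $\mathcal W$ spans $\mathbb R^d$, we have $Q\ne\{0\}$. Choose $\alpha'\in Q\setminus\{0\}$ with $|\alpha'-\alpha|\le\eta$. With probability $\frac12$, play $\alpha'v+2w^\perp$ and set $\tilde\ell_t=0$. Otherwise, draw $\xi$ uniformly from an orthonormal basis of $v^\perp$ and its negatives, with $\xi=0$ if $d=1$. Play $\alpha'(v+\xi)$ and set $\tilde\ell_t=2\langle\ell_t,v+\xi\rangle(v+(d-1)\xi)$.

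In both cases the action lies in $\mathcal W$, and its conditional mean is within $\eta$ of $\bar w_t$. The estimate is computable from the feedback, has conditional mean $\ell_t$, and has norm bounded by a constant depending only on $\mathcal W$.

We finish with the ghost-iterate argument used by Jacobsen et al. (2026). Let $\hat w_t$ be the outputs of a second copy of the algorithm, run only in the analysis, on the losses $\ell_t-\tilde\ell_t$. Both $\bar w_t$ and $\hat w_t$ are determined before round $t$. Hence
$$\mathbb ER_T(u)\le\epsilon+\mathbb E\sum_t\langle\tilde\ell_t,\bar w_t-u_t\rangle+\mathbb E\sum_t\langle\ell_t-\tilde\ell_t,\hat w_t-u_t\rangle\le C_{\mathcal W}\,\mathbb E\,\mathcal B(u).\qquad∎$$

### D.2 All other domains

**A point at which exploration is costly.** Let $\sigma(\theta)=\sup_{w\in\mathcal W}\langle\theta,w\rangle$. Let $\mathcal D$ be the convex cone on which $\sigma$ is finite, and let $V$ be its span. We have
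$$\mathcal W=\{w:\langle\theta,w\rangle\le\sigma(\theta)\text{ for all }\theta\in\mathcal D\},$$
so $\mathcal W+V^\perp=\mathcal W$. Since $\mathcal W$ is not a slab, $\dim V\ge2$.

Suppose $\sigma$ vanished on the relative interior of $\mathcal D$. A closed convex function is continuous along segments in its domain, so $\sigma$ would vanish on $\mathcal D$, and $\mathcal W$ would be a cone. Hence $\sigma$ is finite and nonzero on a nonempty open subset of $V$.

Alexandrov's theorem states that a finite convex function on an open convex set has a second-order Taylor expansion almost everywhere (Evans and Gariepy, 1992, Section 6.4). Choose such a point $\theta$ for $\sigma|_V$ with $\sigma(\theta)\ne0$, and let $x\in V$ be the gradient there. Since $\sigma|_V$ is the support function of $\mathcal W\cap V$, we have $x\in\mathcal W$ and $\langle\theta,x\rangle=\sigma(\theta)$.

Choose a unit vector $v\in V$ orthogonal to $x$. There are $A,s_0>0$ such that $\sigma(\theta+sv)\le\sigma(\theta)+As^2$ for $|s|\le s_0$. For $w\in\mathcal W$, let $g(w)=\langle\theta,x-w\rangle\ge0$. Then
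$$g(w)\ge s\langle v,w\rangle-As^2\qquad(|s|\le s_0).\tag{14}$$

Put $\chi(w)=\langle v,w\rangle/\|w\|\in[-1,1]$, with $\chi(0)=0$, and let $r_0=|\sigma(\theta)|/(2\|\theta\|)$. There are two cases.

- If $\|w\|\le r_0$, then $g(w)=|\sigma(\theta)-\langle\theta,w\rangle|\ge|\sigma(\theta)|/2$.
- If $\|w\|>r_0$, apply (14) with $s=\alpha\chi(w)$ and $\alpha=\min\{s_0,r_0/(2A)\}$. This gives $g(w)\ge\alpha r_0\chi(w)^2/2$.

So for some $c_1>0$ depending only on $\mathcal W$,
$$g(w)\ge c_1\,\chi(w)^2\qquad\text{for all }w\in\mathcal W.\tag{15}$$

**The losses.** Since $\mathcal W$ spans $\mathbb R^d$, after changing the sign of $v$ if necessary there is $x'\in\mathcal W$ with $\langle v,x'\rangle>0$. Choose $\zeta>0$ with $\zeta\|\theta\|\le\frac13$ and $\zeta g(x')\le\langle v,x'\rangle/6$.

We use continuous noise, because finitely many loss vectors can be decoded from one real number (Shamir, 2015). Let $\xi$ have density $\varphi^2$, where $\varphi\ge0$ is smooth, even and supported in the ball of radius $\frac13$. Let $\nu_\pm$ be the law of $-\zeta\theta\mp v/3+\xi$, and let $\rho=(\nu_++\nu_-)/2$. All losses have norm at most one.

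Under $\rho$, the point $x$ is optimal and action $w$ has expected regret $\zeta g(w)$. Under $\nu_+$, the point $x'$ beats $x$ by at least $\varepsilon=\langle v,x'\rangle/6$.

The signal laws of an action $w\ne0$ do not change if $v$ is replaced by its projection on $w$. After this replacement, the two loss laws are translates of each other by a vector $b$ of norm $\frac23|\chi(w)|$. By data processing and (15),
$$h_w^2(\nu_+,\nu_-)\le\frac12\int\big(\varphi(y+b)-\varphi(y)\big)^2dy\le\frac{\|b\|^2}2\int\|\nabla\varphi\|^2\le\kappa\,\zeta g(w),$$
where $\kappa$ depends only on $\mathcal W$. The bound $h_w^2\le\kappa\zeta g(w)$ is trivial for $w=0$. Proposition 4.2 now applies with $H=\kappa R$. ∎

### D.3 Proof of Remark 5.2

Rescale $\mathcal W$ into the unit ball. Let $\mathcal A\subseteq\mathcal W$ be a $1/T$-net that spans $\mathbb R^d$, with $\log N\le Cd\log T$, and use the loss $(1+\langle\ell,a\rangle)/2$.

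Let $\gamma=R/T$, and let $\bar\ell$ and $\ell$ be the means of $\rho$ and $\nu$. Following Foster et al. (2020), choose $p$ to minimize $\langle\bar a,\bar\ell\rangle-\gamma\log\det\Sigma$, where $\bar a=\mathbb E_pa$ and $\Sigma=\mathbb E_paa^\top$. First-order optimality gives $\langle\bar a-a,\bar\ell\rangle\le\gamma d-\gamma\|a\|^2_{\Sigma^{-1}}$ for all $a\in\mathcal A$.

The quantity $E=\|\ell-\bar\ell\|_\Sigma$ satisfies $E^2\le8h_p^2(\nu,\rho)$. Therefore
$$\langle\bar a-a,\ell\rangle\le\gamma d-\gamma\|a\|^2_{\Sigma^{-1}}+E+\|a\|_{\Sigma^{-1}}E\le\gamma(d+1)+\frac{4h_p^2(\nu,\rho)}\gamma.$$
Apply Proposition 2.2 and Theorem 2.1(2). Rounding the comparator to the net adds no switches and costs at most $1$. ∎

## E Proof of Theorem 6.1

Multiplying $\varepsilon$ by $\alpha\ge1$ multiplies each price by at most $\alpha$. Hence $D(\varepsilon)/\varepsilon$ is nonincreasing. If $\varepsilon^2\le\alpha yD(\varepsilon)$, it follows that $(\varepsilon/\alpha)^2\le yD(\varepsilon/\alpha)$. So $\Gamma$ is nondecreasing and satisfies $\Gamma(\alpha y)\le\alpha\Gamma(y)$.

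**Upper bound.** Let $\gamma=R/T$ and $m=1+\log_2T$. Fix $\rho$ and an action $b$ that is optimal for it. For each of the at most $m$ powers of two $\varepsilon\in[\gamma,1]$, let $U_\varepsilon=\{a:\Delta_a(\rho)\le\varepsilon\}$. Let $x_\varepsilon$ be a cheapest cover of $U_\varepsilon$, chosen with $x_\varepsilon(b)\le1$. Its total mass is at most $1+D(\varepsilon)/\varepsilon$.

Put $o_\varepsilon=\min\{1,\gamma/D(\varepsilon)\}$, with $o_\varepsilon=1$ if $D(\varepsilon)=0$. The vector $o_\varepsilon x_\varepsilon$ has mass at most $2$ and price at most $\gamma$. Let $p$ be $\frac1{4m}\sum_\varepsilon o_\varepsilon x_\varepsilon$, with the remaining mass placed on $b$. Each gap is at most the corresponding price, so $\Delta_p(\rho)\le\gamma$.

Take any $\nu$, with optimal action $k$. Write $Y=h_p^2(\nu,\rho)$ and $\delta_a=|L(a,\nu)-L(a,\rho)|$. Whenever $j\in O(a)$, we have $\delta_j^2\le2h_a^2(\nu,\rho)$. Since $a\in O(a)$,
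$$\Delta_p(\nu)\le\gamma+\sqrt{2Y}+\delta_k-\Delta_k(\rho).$$
If $\delta_k\le\max\{\gamma,\Delta_k(\rho)\}$, this is at most $2\gamma+\sqrt{2Y}$.

Otherwise, let $\varepsilon$ be the power of two in $[\delta_k,2\delta_k)$. Then $k\in U_\varepsilon$, so $p$ observes $k$ with probability at least $o_\varepsilon/(4m)$. Hence $Y\ge o_\varepsilon\varepsilon^2/(32m)$, which implies $\varepsilon\le\sqrt{32mY}$ or $\varepsilon\le\Gamma(32mY/\gamma)$. In all cases,
$$\Delta_p(\nu)\le Cm\big(\gamma+\sqrt Y+\Gamma(Y/\gamma)\big).$$
Proposition 2.2 and Theorem 2.1(2) give the claimed bound on $J=[T]$.

**Lower bound.** Take any $\varepsilon\in(0,1]$ with $\varepsilon^2\le SD(\varepsilon)/R$, and let $(b,U)$ attain $D(\varepsilon)>0$. Let $\rho$ have independent Bernoulli coordinates with means $\frac12+\mathrm{price}(a)/8$. If $n_a$ is the expected number of plays of $a$ under $\rho$, then $\sum_a\mathrm{price}(a)\,n_a\le8R$.

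Some $k\in U\setminus\{b\}$ is observed at most $8R/D(\varepsilon)$ times in expectation. Otherwise, rescaling $(n_a)$ and adding unit mass at $b$ would give a cover of price less than $D(\varepsilon)$.

Define $\nu_\pm$ by shifting the mean of coordinate $k$ by $\mp\varepsilon/4$. Under $\nu_+$, action $k$ beats $b$ by $\varepsilon/8$. All means lie in $[\frac18,\frac78]$, so $h_a^2(\nu_+,\nu_-)\le C\varepsilon^2\,\mathbf 1\{k\in O(a)\}$. Proposition 4.2 applies with $H=C\varepsilon^2R/D(\varepsilon)\le CS$, and gives regret at least $c\,\varepsilon T$. Choosing $\varepsilon\ge\Gamma(S/R)/2$ gives the term $cT\,\Gamma(S/R)$.

Finally, let all means under $\rho$ equal $\frac12$, and shift one of them by $\mp\frac14\sqrt{S/T}$. Then we may take $H=CS$ for every learner, and Proposition 4.2 gives regret at least $c\sqrt{ST}$. The larger of the two lower bounds is at least half their sum. ∎
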